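# Sharp Regret Bounds for Hierarchical Inference at the Edge

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Hierarchical Inference (HI), an Edge Device (ED) runs a small model on each of $n$ samples. It then either accepts the result and pays $1$ if it is wrong, or pays $\beta$ to offload the sample. Moothedath, Champati and Gross learn a confidence threshold for this decision. Their regret is $\sqrt{n\ln(1/\lambda_{\min})/2}$ under full feedback, and $O(n^{2/3}\ln^{1/3}(1/\lambda_{\min}))$ under no-local feedback, where only offloaded samples are checked. Here $\lambda_{\min}$ is the resolution of the confidence values. We give a no-local feedback algorithm with regret at most $2\sqrt{\kappa n\ln(1/\lambda_{\min})}$, where $\kappa=\kappa(\beta)\le 1/8$ is explicit and equals $\beta(1-\beta)/2$ for $\beta\le1/2$. Against adaptive inputs, this constant is optimal for every $\beta$. We also find the optimal constant under full feedback. For $\beta\le 1/2$ and adaptive inputs, losing local feedback asymptotically doubles the minimax regret. The results extend to arbitrary experts, and show that the minimax regret of apple tasting with $N$ experts is $(1+o(1))\sqrt{2n\ln N}$, even for oblivious inputs.

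## I. Introduction

A small machine learning model (S-ML) on an ED gives cheap answers, some of which are wrong. A large model (L-ML) on an edge server gives reliable answers at a cost in energy, bandwidth and delay. HI combines the two by offloading a sample only when the confidence of the S-ML is below a threshold.

Moothedath, Champati and Gross [1] posed the problem of learning this threshold online. Their algorithm HIL-F always learns whether the S-ML was right, and has regret at most $\sqrt{n\ln(1/\lambda_{\min})/2}$. Their algorithm HIL-N learns this only by offloading, and has the bound $3n^{2/3}(\beta\ln(1/\lambda_{\min})/2)^{1/3}$.

The exponent $2/3$ persists in later work on HI with arbitrary sequences [2], [3], but a better one is known in another setting. At $\beta=1/2$, no-local feedback is the *apple tasting* problem with all regrets halved. For apple tasting with $N$ experts, Raman et al. [9] obtain regret $3\sqrt{n\ln N}$, while the lower bound inherited from full feedback is asymptotically $\sqrt{n\ln N/2}$ [12]. We determine the leading constant of the minimax regret and its dependence on $\beta$. To our knowledge, this constant was not known for any $\beta$.

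With $\sigma^2=\beta(1-\beta)$, our contributions are the following.

- For full feedback, we prove the bound $\sqrt{\sigma^2n\ln(1/\lambda_{\min})/2}$ and show that its constant is optimal.
- For no-local feedback, we prove the bound $2\sqrt{\kappa n\ln(1/\lambda_{\min})}$ for every $n$. It never exceeds the bound that [1] obtains with full feedback.
- We prove lower bounds with matching constants, for thresholds with adaptive inputs and for arbitrary experts with oblivious inputs. The apple tasting constant, previously between $1/\sqrt2$ and $3$, is $\sqrt2$.
- We show that for $\beta>1/2$ the optimal constant depends on how finely the confidence is quantised relative to $n$.
- We reduce the cost of maintaining the weights from linear to logarithmic in the number of distinct confidence values.

For thresholds with oblivious inputs, which is the setting of [1], all our upper bounds apply. In that setting we prove their optimality under no-local feedback only up to a factor, which is $2$ when $\beta\le1/2$.

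Sections II–IV cover earlier work, the model and two lemmas. Sections V and VI give the algorithms, and Section VII the lower bounds. Sections VIII–X treat complexity, numerical values and open cases. The theorems are proved in the appendices.

## II. Related Work

***Online Learning for HI:*** Al-Atat et al. [2] replace $\lambda_{\min}$ by the number of distinct confidence values, and [3] treats asymmetric misclassification costs. Both obtain regret of order $n^{2/3}$. Datta et al. [4] obtain order $\sqrt{n\log n}$ for an experts problem in which the experts are generated by i.i.d. points. Chattopadhyay et al. [5] obtain instance-dependent logarithmic regret when errors are stochastic and become less likely as confidence grows. Hierarchies with more layers are studied in [6]. Our upper bounds make no stochastic assumption.

***Apple Tasting:*** This feedback model is due to Helmbold, Littlestone and Long [7]. Square-root regret follows from the theory of feedback graphs [8], which [9] extends to expert advice. Recent work treats self-directed learners [10] and switching costs [11]. We claim no novelty for the exponent $1/2$.

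***Techniques:*** Exponential weights and importance weighting are standard [12], and keeping the weights on the intervals between observed confidences is from [1]. We choose the decision probability so that both outcomes are equally good for the potential. This idea goes back to Vovk [13], and under partial feedback it is close to exploration by optimisation [14]. Theorem 3 uses an implicitly normalised forecaster [17].

Theorem 4 trades regret against entropy, as the information-ratio upper bounds of [15], [16] do. Its adversary queries posterior quantiles, following Horstein [18], and descends a tree in stages, as in [19]. Theorem 5 uses a standard change of measure and the counting argument behind the Johnson bound.

## III. System Model and Problem Statement

### System Costs and Feedback Settings

In round $t$ the ED sees a confidence $p_t\in(0,1]$. The label $Y_t$ is $1$ if the S-ML is wrong and $0$ otherwise. The ED either offloads ($O_t=1$) and pays $\beta\in(0,1)$, or accepts ($O_t=0$) and pays $Y_t$. Offloading thus saves
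$$g_t=Y_t-\beta .$$
Under *full feedback* the ED then sees $Y_t$. Under *no-local feedback* it sees $Y_t$ only if $O_t=1$.

The experts are the thresholds $\theta\in(0,1]$, and those in $A_t=(p_t,1]$ advise offloading. As in the proofs of [1], $\lambda_{\min}$ is a fixed lower bound on the gaps between distinct points of $\{0,p_1,\dots,p_n,1\}$. An input has *$N$ levels* if every $p_t$ is a multiple of $1/N$. We then take $\lambda_{\min}=1/N$, and only the $N$ thresholds $i/N$ matter.

We also consider *$N$ arbitrary experts*. Here any set $A_t\subseteq\{1,\dots,N\}$ may be shown in round $t$, and we again put $\lambda_{\min}=1/N$.

### Problem Statement

An input is *oblivious* if it is fixed in advance. It is *adaptive* if $(A_t,Y_t)$ may depend on earlier decisions and on private randomness. The regret is
$$R_n=\sup_\theta\ \mathbb E\sum_{t=1}^n\big(\mathbf 1\{\theta\in A_t\}-O_t\big)g_t .$$
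For oblivious inputs this is the regret of [1]. For adaptive inputs it is the usual pseudo-regret. The *minimax regret* is the least worst-case value of $R_n$ over all randomised algorithms.

In asymptotic statements, $\beta$ is fixed and $n,N\to\infty$ with $\ln N=o(n)$. The growth of $N$ may be arbitrarily slow.

## IV. Background and Preliminary Analysis

*Exponential Weights:* Give the experts the uniform probability measure and initial weights $w_1\equiv1$. Put
$$W_t=\int w_t,\qquad x_t=\frac1{W_t}\int_{A_t}w_t,\qquad \psi_x(z)=\ln(1-x+xe^z).$$
Our updates multiply the weights on $A_t$ by a factor $e^z$, which changes $\ln W_t$ by $\psi_{x_t}(z)$. Each $\theta$ agrees in all rounds with a set of experts of measure at least $\lambda_{\min}$. Hence
$$\ln W_{n+1}\ge\ln w_{n+1}(\theta)-\ln(1/\lambda_{\min}).\tag{1}$$

*Preliminary Analysis:* One family of label distributions governs both the upper and the lower bounds. For $s>0$ let
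$$u_s=\frac{e^{\beta s}-1}{e^s-1},\qquad v_s=u_se^{(1-\beta)s},\qquad a_s=v_s-\beta,\qquad b_s=\beta-u_s,$$
and define
$$f(s)=\frac{b_s}{s},\qquad \kappa=\sup_{s>0}f(s).\tag{2}$$
We write $\mathrm{kl}$ for the relative entropy between Bernoulli laws.

**Lemma 1.**

1. The likelihood ratio of $\mathrm{Ber}(v_s)$ to $\mathrm{Ber}(u_s)$ at $y$ is $e^{s(y-\beta)}$. Also $a_s,b_s>0$ and $\mathrm{kl}(v_s,u_s)=sa_s$.
2. Both $a_s/s$ and $b_s/s$ tend to $\sigma^2/2$ as $s\to0$.
3. If $\beta\le1/2$, then $\kappa=\sigma^2/2$. If $\beta>1/2$, then $\sigma^2/2<\kappa\le\beta\sigma^2$. In all cases $\kappa\le1/8$.

*Proof.* Direct calculation gives $1-v_s=(1-u_s)e^{-\beta s}$, and hence the likelihood ratio. Thus $\mathrm{kl}(v_s,u_s)=sa_s$ and $\mathrm{kl}(u_s,v_s)=sb_s$, and both are positive.

Expanding the exponentials gives
$$f(s)=\frac{\sum_{j\ge2}(\beta-\beta^j)s^j/j!}{\sum_{j\ge2}j\,s^j/j!}=\frac{\sigma^2}{2}\Big(1+\frac{2\beta-1}{6}s+O(s^2)\Big).$$
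Together with $v_s-u_s=\sigma^2s+O(s^2)$, this proves part 2. It also gives $\kappa\ge\sigma^2/2$, strictly if $\beta>1/2$. For $j\geq 2$,
$$\beta-\beta^j\le\sigma^2(1+(j-2)\beta)\le j\sigma^2\max\{1/2,\beta\},$$
so $\kappa\le\sigma^2\max\{1/2,\beta\}$. Finally, Pinsker's inequality gives $sa_s\ge2(a_s+b_s)^2\ge8a_sb_s$, so $f(s)\le1/8$. ∎

Since the label takes two values, $\psi_x(s(y-\beta))$ is affine in $y$. Its slope is
$$D_x(s)=\psi_x((1-\beta)s)-\psi_x(-\beta s).$$
As $0\le\psi_x'\le1$, we have $0\le D_x(s)\le s$. For $x>0$, the function $D_x$ increases continuously and strictly from $0$ to $\infty$.

**Lemma 2.** For $x\in[0,1]$, $s>0$ and $g\in\{-\beta,1-\beta\}$,
$$\psi_x(sg)\le D_x(s)\,g+\min\{\sigma^2s^2/8,\ b_sD_x(s)\}.$$

*Proof.* The number $C=\psi_x(sg)-D_x(s)g$ is the same for both values of $g$. We may therefore compute it by averaging over $g=Y-\beta$ under any law of $Y$.

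First take $Y\sim\mathrm{Ber}(\beta)$. Hoeffding's lemma, $\psi_x(z)\le xz+z^2/8$, gives $C\le\sigma^2s^2/8$.

Next take $Y\sim\mathrm{Ber}(u_s)$. Then $\mathbb Eg=-b_s$, and $\mathbb Ee^{sg}=1$ by Lemma 1. Jensen's inequality gives $\mathbb E\psi_x(sg)\le0$, so $C\le b_sD_x(s)$. ∎

## V. Full Feedback

HIL-F offloads with probability $x_t$. Our balanced algorithm uses the slope $D_{x_t}$ instead. Throughout, $q_t$ is the probability of offloading.

**Algorithm 1 (BAL-F).** Fix $\eta>0$. In round $t$:

1. Compute $x_t$ and offload with probability $q_t=D_{x_t}(\eta)/\eta$.
2. Observe $Y_t$ and multiply the weights on $A_t$ by $e^{\eta g_t}$.

**Theorem 1.** For thresholds or arbitrary experts, and for every adaptive input, BAL-F satisfies
$$R_n\le\frac1\eta\ln\frac1{\lambda_{\min}}+\frac{n\eta\sigma^2}{8}.$$
The minimising $\eta$ gives $R_n\le\sqrt{\sigma^2n\ln(1/\lambda_{\min})/2}$.

*Proof.* See Appendix A. ∎

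This is the bound of [1] multiplied by $\sigma\le1/2$. At $\beta=1/2$ it is the classical bound for binary prediction [12], after rescaling.

## VI. No-Local Feedback

If the ED offloads with probability $q$, importance weighting turns the rate $\eta$ into the step $s=\eta/q$. We choose $q$ so that the slope of this step is exactly $\eta$.

**Algorithm 2 (BAL-N).** Fix $\eta>0$. In round $t$:

1. Compute $x_t$. If $x_t=0$, accept and go to the next round.
2. Find the unique $s_t$ with $D_{x_t}(s_t)=\eta$. It satisfies $s_t\ge\eta$.
3. Offload with probability $q_t=\eta/s_t$.
4. If the sample was offloaded, multiply the weights on $A_t$ by $e^{s_tg_t}$.

**Theorem 2.** For thresholds or arbitrary experts, and for every adaptive input, BAL-N satisfies
$$R_n\le\frac1\eta\ln\frac1{\lambda_{\min}}+n\eta\kappa .$$

*Proof.* See Appendix B. ∎

Optimising $\eta$ and applying Lemma 1 gives our main upper bound.

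**Corollary 1.** With $\eta=\sqrt{\ln(1/\lambda_{\min})/(\kappa n)}$, BAL-N satisfies
$$R_n\le2\sqrt{\kappa n\ln(1/\lambda_{\min})}\le\sqrt{n\ln(1/\lambda_{\min})/2}.$$
For $\beta\le1/2$, the first bound equals $\sqrt{2\beta(1-\beta)\,n\ln(1/\lambda_{\min})}$.

For $\beta>1/2$, the excess of $\kappa$ over $\sigma^2/2$ comes from large steps. These occur only when the experts advising an offload have very little weight. Giving such experts their own learning rate improves the bound. Write $\ln^+z=\max\{\ln z,0\}$.

**Theorem 3.** For $N$ levels or $N$ arbitrary experts, there is a no-local feedback algorithm that satisfies, on every adaptive input,
$$R_n\le(2+o(1))\sqrt{nB},\qquad B=\frac{\sigma^2}{2}\ln N+\Big(\kappa-\frac{\sigma^2}2\Big)\ln^+\frac N{\sqrt n}.$$

*Proof.* See Appendix C. ∎

**Remarks:**

1. HIL-N offloads with probability at least a fixed $\epsilon$, of order $n^{-1/3}$. Its regret is at least $n\beta\epsilon$ when the S-ML is always right. A better analysis of that algorithm therefore could not give Corollary 1.
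2. At $\beta=1/2$, step 2 of BAL-N has the closed form $s_t=\eta+2\operatorname{arsinh}\big(\frac{1-x_t}{x_t}\sinh\frac\eta2\big)$.

## VII. Lower Bounds

**Theorem 4.** Consider thresholds and inputs with $N$ levels.

1. Under full feedback, every algorithm has $R_n\ge(1-o(1))\sqrt{\sigma^2n\ln N/2}$ on some oblivious input.
2. Under no-local feedback, every algorithm has $R_n\ge(1-o(1))\sqrt{2\sigma^2n\ln N}$ on some adaptive input.
3. If $\ln N/\ln n\to\infty$, the bound in part 2 can be replaced by $(2-o(1))\sqrt{\kappa n\ln N}$.

*Proof.* See Appendix D. ∎

With arbitrary experts, part 2 does not need adaptivity.

**Theorem 5.** For $N$ arbitrary experts and no-local feedback, every algorithm has $R_n\ge(1-o(1))\sqrt{2\sigma^2n\ln N}$ on some oblivious input.

*Proof.* See Appendix E. ∎

Thresholds on $N$ levels are a special case of $N$ experts, so Theorems 1–5 combine as follows.

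**Corollary 2.** Up to a factor $1+o(1)$, the minimax regret is given by this table.

| Feedback | Experts | Input | Condition | Minimax regret |
|---|---|---|---|---|
| Full | either kind | either kind | none | $\sqrt{\sigma^2n\ln N/2}$ |
| No-local | either kind | adaptive | $\beta\le\frac12$ or $N\le\sqrt n$ | $\sqrt{2\sigma^2n\ln N}$ |
| No-local | arbitrary | oblivious | $\beta\le\frac12$ or $N\le\sqrt n$ | $\sqrt{2\sigma^2n\ln N}$ |
| No-local | either kind | adaptive | $\ln N/\ln n\to\infty$ | $2\sqrt{\kappa n\ln N}$ |

In apple tasting, predicting $1$ reveals the label and saves $2Y_t-1$ mistakes. This is $2g_t$ at $\beta=1/2$, which gives the next result.

**Corollary 3.** The minimax regret of apple tasting with $N$ experts and oblivious inputs is at most $\sqrt{2n\ln N}$ for all $n$ and $N$, and is asymptotic to this value.

## VIII. Algorithm Implementation and Computational Complexity

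For thresholds, $w_t$ is constant between consecutive observed confidences. The implementation in [1] visits all these intervals in every round. A standard data structure avoids this.

**Proposition 1.** For thresholds, round $t$ of BAL-F or BAL-N takes $O(1+\log\min\{t,1/\lambda_{\min}\})$ arithmetic operations. BAL-N also solves one monotone scalar equation.

*Proof.* Store the intervals as the leaves of a balanced search tree. Each node holds the total weight of its subtree and a multiplier not yet passed to its children. Splitting an interval at $p_t$ is one insertion. The set $(p_t,1]$ is then a union of logarithmically many subtrees, whose weights can be summed or rescaled at their roots. ∎

Bisection suffices for the scalar equation. If $s_t\ge\eta$ and $|D_{x_t}(s_t)-\eta|\le\eta/n$, the proof of Theorem 2 loses at most $1$ in total, because $|g_t+b_{s_t}|\le1$.

## IX. Numerical Results

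The table evaluates the guarantees for the Imagenette parameters of [1], namely $n=3925$ and $\lambda_{\min}=1/256$. The entries are rounded values of proved bounds; we ran no simulations.

| $\beta$ | HIL-F [1] | BAL-F | HIL-N [1] | BAL-N |
|---|---|---|---|---|
| 0.1 | 104 | 31 | 487 | 63 |
| 0.3 | 104 | 48 | 702 | 96 |
| 0.5 | 104 | 52 | 832 | 104 |

At $\beta=0.5$, the apple tasting bound of [9] gives $221$.

## X. Conclusion

A balanced offloading probability gives an ED without local feedback the guarantee that [1] obtained with full feedback. Corollary 2 shows where the resulting constants are exact.

Two cases under no-local feedback remain open. For thresholds with oblivious inputs, our lower bound is the full feedback one. It leaves a factor $2$ when $\beta\le1/2$ or $N\le\sqrt n$, and less than $2\sqrt2$ in general. In the other settings, the cases with $\beta>1/2$ and $N>\sqrt n$ not covered by Corollary 2 leave a factor below $\sqrt2$.

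## Appendix A: Proof of Theorem 1

Lemma 2 with $s=\eta$ gives
$$\ln(W_{t+1}/W_t)=\psi_{x_t}(\eta g_t)\le\eta q_tg_t+\eta^2\sigma^2/8 .$$
Sum over $t$ and apply (1), using $W_1=1$ and $\ln w_{n+1}(\theta)=\eta\sum_t\mathbf 1\{\theta\in A_t\}g_t$. Since $\mathbb E[q_tg_t]=\mathbb E[O_tg_t]$, taking expectations and dividing by $\eta$ proves the bound. ∎

## Appendix B: Proof of Theorem 2

Rounds with $x_t=0$ have $A_t=\emptyset$, and affect neither the regret nor the weights. In any other round, let $\mathbb E_t$ denote expectation given the past and $(A_t,Y_t)$. Then $\mathbb E_t[O_ts_t]=\eta$.

By Lemma 2 and $b_s\le\kappa s$,
$$\ln(W_{t+1}/W_t)=O_t\psi_{x_t}(s_tg_t)\le O_tD_{x_t}(s_t)(g_t+b_{s_t})\le\eta O_tg_t+\eta\kappa O_ts_t .$$
Therefore
$$\mathbb E\ln W_{n+1}\le\eta\,\mathbb E\sum_tO_tg_t+n\eta^2\kappa .$$
For each fixed $\theta$,
$$\mathbb E\ln w_{n+1}(\theta)=\mathbb E\sum_t\mathbf 1\{\theta\in A_t\}O_ts_tg_t=\eta\,\mathbb E\sum_t\mathbf 1\{\theta\in A_t\}g_t .$$
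Insert both into (1) and divide by $\eta$. ∎

## Appendix C: Proof of Theorem 3

**Step 1: The algorithm.** Fix $\bar s>0$ and $c\in(0,\beta]$. Let $\kappa_0=\sup_{0<s\le\bar s}f(s)$, and set
$$\eta_1=\frac c\kappa\le\eta_2=\frac c{\kappa_0},\qquad x_0=\frac{\eta_2\beta}{1-e^{-\beta\bar s}},\qquad\tau=x_0e^{\beta/\kappa}.$$
Let $\rho(y)=\tau e^{\eta_1y}$ for $y\le0$ and $\rho(y)=\tau e^{\eta_2y}$ for $y\ge0$. The algorithm keeps scores $G\in\mathbb R^N$, initially zero. Its weights are $w_i=\rho(G_i-\mu)$, with $\mu$ chosen so that they sum to $1$.

Given $A=A_t$, put $x=\sum_{i\in A}w_i$. Take $(\eta,k)=(\eta_2,\kappa_0)$ if $x\ge x_0$, and $(\eta,k)=(\eta_1,\kappa)$ otherwise. In both cases $\eta k=c$. Let $s_0\in(0,\beta/k]$ be the unique root of
$$x(1-e^{-\beta s_0})=\eta(\beta-ks_0).\tag{3}$$
Put $s=\max\{s_0,\eta\}$ and offload with probability $q=\eta/s$. After an offload, add $g_t/q$ to $G_i$ for each $i\in A$.

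**Step 2: One round.** Let $\Gamma(y)=\int_{-\infty}^y\rho$ and
$$\Psi(G)=\min_{\mu}\Big\{\mu+\sum_i\Gamma(G_i-\mu)\Big\}.$$
The minimiser is the $\mu$ of Step 1. We claim that the change $\Delta\Psi$ after an offload with saving $g$ satisfies
$$\Delta\Psi\le g+ks=g+c/q.\tag{4}$$

Keeping $\mu$ fixed gives
$$\Delta\Psi\le\sum_{i\in A}\int_0^{g/q}\rho(G_i-\mu+r)\,dr\le\frac x\eta(e^{sg}-1).\tag{5}$$
If $x\ge x_0$, the last inequality holds for either sign of $g$, because $\ln\rho$ has slope at most $\eta_2$. If $x<x_0$, then $s\le\beta/\kappa$, so $w_ie^{s}\le\tau$ for $i\in A$. The argument of $\rho$ then stays non-positive, and the last inequality is an equality.

Next, $f(s_0)\le k$. This is immediate if $k=\kappa$. If $x\ge x_0$, then (3) and the definition of $x_0$ give $s_0\le\bar s$, so it holds there too.

Suppose $s=s_0$. The expression $x(e^{sg}-1)-\eta(g+ks)$ vanishes at $g=-\beta$ by (3). Its mean under $Y\sim\mathrm{Ber}(u_s)$ is $\eta s(f(s)-k)\le0$. It is therefore non-positive at $g=1-\beta$ as well, and (5) gives (4).

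Suppose instead $s=\eta>s_0$, so that $q=1$. Monotonicity in (3) gives $x(1-e^{-\beta s})\ge\eta(\beta-ks)$, and (5) proves (4) for $g=-\beta$. For $g=1-\beta$ we have $\Delta\Psi\le g$, since $\Psi$ is monotone and $\Psi(G+g\mathbf 1)=\Psi(G)+g$.

**Step 3: Summation.** By (4), the final scores satisfy
$$\mathbb E\Psi(G)\le\Psi(0)+\mathbb E\sum_tO_tg_t+nc,$$
and $\mathbb EG_i=\mathbb E\sum_t\mathbf 1\{i\in A_t\}g_t$.

Define $y_0,y_1$ by $\rho(y_0)=1/N$ and $\rho(y_1)=1$. The function $\Gamma(y)-y$ is minimised at $y_1$, so $\Psi(G)\ge G_i-y_1$. Since $\Gamma\le\rho/\eta_1$, we also have $\Psi(0)\le-y_0+1/\eta_1$. Finally,
$$y_1-y_0\le\frac{\ln N}{\eta_2}+\Big(\frac1{\eta_1}-\frac1{\eta_2}\Big)\ln^+(N\tau).$$
Hence
$$R_n\le nc+\frac{\kappa_0\ln N+(\kappa-\kappa_0)\ln^+(N\tau)+\kappa}{c}.$$
Take $c=\sqrt{B/n}$, which tends to $0$. For fixed $\bar s$, $\tau$ is a constant multiple of $c$, so $\ln^+(N\tau)\le\ln^+(N/\sqrt n)+O(\ln\ln N)$. By Lemma 1, $\kappa_0\to\sigma^2/2$ as $\bar s\to0$. Letting $\bar s\to0$ sufficiently slowly completes the proof. ∎

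## Appendix D: Proof of Theorem 4

Here and in Appendix E, $d\ge1$ is an integer and $r_t=\sqrt{n+n/d-t}$. We use
$$\sqrt{n/d}\le r_t\le\sqrt{2n},\qquad r_{t-1}-r_t\le\frac1{2r_t},\qquad r_0-r_n=\sqrt{n/d}\,(\sqrt{d+1}-1).\tag{6}$$
Our random inputs do not depend on the algorithm's random seed except through its past decisions. We condition on the seed and treat the algorithm as deterministic.

A *test* is a triple $(\xi,u,v)$ with $0<u<v<1$. Let $S\sim\mathrm{Ber}(x)$, and draw a label from $\mathrm{Ber}(v)$ if $S=1$ and from $\mathrm{Ber}(u)$ otherwise. Their mutual information satisfies
$$I(x)\le x\,\mathrm{kl}(v,z)+(1-x)\,\mathrm{kl}(u,z)\quad\text{for every }z\in(0,1).\tag{7}$$
Put $\omega=1$ under full feedback and $\omega=0$ under no-local feedback. Call the test *$(c,k,\delta)$-hard* if $0<\xi<\xi+\delta<1$ and, for all $x\in[\xi,\xi+\delta]$,
$$x(v-\beta)\ge c+\omega\frac{kI(x)}c,\qquad(1-x)(\beta-u)\ge c+\frac{kI(x)}c.\tag{8}$$

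**Lemma 3.** Let $K$ be an integer with $K^d\le N$, and let $k>0$ and $\delta\in(0,1)$. Put $h=\ln(e/\delta)$ and assume $J=\ln K-h>0$. Suppose a $(c,k,\delta)$-hard test exists whenever $\frac14\sqrt{kJ/n}\le c\le d\sqrt{kJ/n}$. Then every algorithm has
$$R_n\ge2\sqrt{kndJ}\;\frac{(\sqrt{d+1}-1)^2}{d}$$
on some input with $N$ levels. Under full feedback the input can be taken oblivious.

*Proof.* **Step 1: The input.** Draw independent uniform digits $\Theta_1,\dots,\Theta_d\in\{0,\dots,K-1\}$. The comparator is
$$\theta^\circ=\frac1N\Big(1+\sum_i\Theta_iK^{i-1}\Big).$$
Digits are disclosed from the most significant downwards, and $j$ denotes the number still undisclosed. The *public history* consists of everything the algorithm has seen, together with the announcements below. Posteriors are conditional on this history.

After each round, while some value of $\Theta_j$ has posterior probability above $\delta$, take the least such value and announce whether $\Theta_j$ equals it. If it does, the digit is disclosed and $j$ decreases by one. This process terminates, because a negative answer shrinks the support and a fresh digit has atoms $1/K<\delta$.

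Put $\phi_j=2\sqrt{kJ}(\sqrt{j+1}-1)$. Then $\phi_0=0$ and
$$\phi_j(\phi_j-\phi_{j-1})\le2kJ.\tag{9}$$
In round $t$ with $j\ge1$, set $c=\phi_j/(2r_t)$. By (6) this lies in the assumed range, so we can take a hard test $(\xi,u,v)$ for it.

Let $\ell$ be the largest value for which the posterior probability $x$ of $\{\Theta_j\ge\ell\}$ is at least $\xi$. All atoms are at most $\delta$, so $x\le\xi+\delta<1$ and $\ell\ge1$. Present
$$p_t=\frac1N\Big(\sum_{i>j}\Theta_iK^{i-1}+\ell K^{j-1}\Big).$$
This is a function of the public history, and $p_t<\theta^\circ$ exactly when $\Theta_j\ge\ell$. Draw $Y_t$ from $\mathrm{Ber}(v)$ in that case and from $\mathrm{Ber}(u)$ otherwise. The lower digits remain independent and uniform. Once $j=0$, present $p_t=1$ and $Y_t=0$.

**Step 2: The potential.** Let $H$ be the posterior entropy of $\Theta_j$. Define
$$U=\phi_{j-1}+(\phi_j-\phi_{j-1})\frac{H-h}J,$$
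and $U=0$ if $j=0$. Then $U\le\phi_j$, with equality for a fresh digit.

An announcement does not decrease $U$ in expectation. To see this, suppose it concerns a value of probability $w>\delta$, and let $H'$ be the entropy after a negative answer. Then $H=H_2(w)+(1-w)H'$, where the binary entropy satisfies $H_2(w)\le w\ln(e/w)\le wh$. Thus $(1-w)(H'-h)\ge H-h$. Since a positive answer gives $U=\phi_{j-1}$, the claim follows.

**Step 3: Summation.** Let $U_t$ be the potential after round $t$ and its announcements. Condition on the public history before round $t$, which determines the decision. Put $\iota=I(x)$ if the label will be seen, and $\iota=0$ otherwise. The observation lowers $H$ by $\iota$ in expectation. By (6) and (9),
$$r_{t-1}U_{t-1}-r_t\mathbb EU_t\le(r_{t-1}-r_t)\phi_j+r_t(\phi_j-\phi_{j-1})\frac\iota J\le c+\frac{k\iota}c .$$
The expected regret against $\theta^\circ$ in this round is $x(v-\beta)$ on accepting and $(1-x)(\beta-u)$ on offloading. By (8), it is at least $c+k\iota/c$. When $j=0$, the regret is non-negative and $U$ stays $0$.

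The total expected regret is therefore at least $r_0\phi_d-r_n\mathbb EU_n\ge(r_0-r_n)\phi_d$, which is the stated bound. After averaging over the seed, some value of $\theta^\circ$ attains it. Under full feedback the sequence does not depend on the decisions, so some fixed sequence attains it. ∎

We now prove the theorem. Fix $d$, and let $K=\lfloor N^{1/d}\rfloor$ and $c_0=\sqrt{\ln N/n}$, so that $c_0\to0$. Every choice below has $\ln(1/\delta)=o(\ln N)$. Hence $dJ\sim\ln N$, and the values of $c$ required by Lemma 3 lie within constant factors of $c_0$.

*Part 1.* Fix $k<\sigma^2/8$ and a constant $\delta\in(0,1/2)$ with $8k<\sigma^2(1-2\delta)^2$. Take $\xi=1/2$, $u=\beta-\Delta$ and $v=\beta+\Delta$, where $\Delta=4c/(1-2\delta)$. Both left sides in (8) are at least $2c$. By (7) with $z=\beta$,
$$I(x)\le(1+o(1))\frac{\Delta^2}{2\sigma^2}\le\frac{c^2}k$$
for large $n$. So the test is hard.

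*Parts 2 and 3.* For part 2, fix $k<\sigma^2/2$ and let $s=c_0\min\{\ln N,c_0^{-1/2}\}$, which tends to $0$. For part 3, fix $k<\kappa$ and a constant $s$ with $f(s)>k$. In both cases,
$$\liminf f(s)>k,\qquad a_s\asymp s,\qquad c_0/s\to0,\qquad\ln(s/c_0)=o(\ln N).$$
Take $\delta=c_0/(s\ln N)$ and the test $(\xi,u,v)=(c/a_s,u_s,v_s)$. Then $\xi\to0$ and $\delta/\xi\to0$, uniformly over the required $c$.

The first inequality in (8) holds because $x\ge\xi$. For the second, (7) with $z=u_s$ gives $I(x)\le xsa_s=(1+o(1))cs$. Its right side is thus at most $(k+o(1))s$, while its left side is $(1-o(1))sf(s)$. So the test is hard for large $n$.

In each part, apply Lemma 3 and let $n\to\infty$. Then let $d\to\infty$, and let $k$ increase to $\sigma^2/8$, $\sigma^2/2$ or $\kappa$, respectively. ∎

## Appendix E: Proof of Theorem 5

An oblivious input cannot react to how much the ED has learnt. We instead superimpose $d$ hidden digits of increasing size, so that exploration uncovers them one at a time.

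Fix $d$ and $0<\epsilon<1/\sqrt d$. Put
$$K=\lfloor N^{2/(d(d+1))}\rfloor,\quad J=\ln K,\quad\pi_t=\frac{\epsilon\sqrt n}{r_t},\quad M=2\epsilon^2n,\quad s=\frac{1-\epsilon}{\epsilon\sigma}\sqrt{\frac Jn}.$$
Then $J\to\infty$ and $s\to0$. The sequence $\pi_t$ is increasing and lies in $[\epsilon/\sqrt2,\epsilon\sqrt d]$.

**Step 1: The input.** For each $j\le d$ and $z\in\{1,\dots,K^j\}$, we choose a vector $F(j,z)\in\{0,1\}^n$. With $\zeta=\epsilon^6/2$, we require that any two vectors $F,F'$ with different indices satisfy
$$\langle F-\pi,F'-\pi\rangle\le\zeta n,\qquad\langle F,F'\rangle\le\|\pi\|^2+\zeta n,\qquad\min_{T\le n}\sum_{t\le T}(F_t-\pi_t)\ge-\zeta n.\tag{10}$$
Such vectors exist for large $n$. Indeed, draw all entries independently with means $\pi_t$. There are $e^{o(n)}$ conditions, and by Hoeffding's inequality each fails with probability at most $e^{-\zeta^2n/2}$.

The experts are the tuples $(z_1,\dots,z_d)$, padded with duplicates to reach $N$. A tuple advises offloading in round $t$ if $F_t(j,z_j)=1$ for some $j$.

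Draw a uniform tuple $(\Theta_1,\dots,\Theta_d)$. Write $F_{t,j}=F_t(j,\Theta_j)$ and $S_t=\max_jF_{t,j}$, and call digit $j$ *flagged* in round $t$ if $F_{t,j}=1$. Draw the labels independently, from $\mathrm{Ber}(v_s)$ if $S_t=1$ and from $\mathrm{Ber}(u_s)$ otherwise. This input is oblivious. The expected regret against the drawn tuple is at least
$$\min\{a_s,b_s\}\;\mathbb E\sum_t|O_t-S_t|.\tag{11}$$

**Step 2: Measuring exploration.** Let $Z_0=0$. Digit $j$ is *open* in round $t$ if $Z_{t-1}<jM$, and *closed* otherwise. Define
$$X_t=O_t\,\mathbf 1\{\text{no closed digit is flagged in round }t\},\qquad Z_t=Z_{t-1}+\pi_tX_t .$$
Let $T_j\le n$ be the last round in which $j$ is open, and put $T_0=0$. The $T_j$ are non-decreasing and $Z_{T_j}\le jM+1$. Moreover, either $T_j=n$ or $Z_{T_j}\ge jM$.

In every round,
$$|O_t-S_t|\ge X_t+\sum_{j\text{ open}}F_{t,j}(1-2X_t)-\sum_{i\ne j}F_{t,i}F_{t,j},\tag{12}$$
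where the last sum is over ordered pairs. Equality holds if no digit is flagged, or if exactly one is flagged and it is open. In all other cases the right side is non-positive.

**Step 3: Open digits cannot be predicted.** Fix $j$. Put $Q_j=\sum_{t\le T_j}X_tF_{t,j}$ and $m=\lceil(1+\epsilon)jM\rceil$. We show that $\mathbb P(Q_j\ge m)\to0$.

Let $\mathbb P_j$ be the law obtained by drawing the labels according to $\max_{i\ne j}F_{t,i}$ in place of $S_t$. Up to round $T_j$, only digits below $j$ can be closed. Hence, under $\mathbb P_j$, the vector $V=(X_t\mathbf 1\{t\le T_j\})_{t\le n}$ is independent of $\Theta_j$. For large $n$, the event $Q_j\ge m$ implies
$$\langle V,F(j,\Theta_j)-\pi\rangle\ge\epsilon M-1\ge\epsilon^3n .$$
Suppose $L$ values of $\Theta_j$ satisfy this for a given $V$. Summing over them and using Cauchy–Schwarz and (10), we get
$$L^2\epsilon^6n^2\le n(Ln+L^2\zeta n).$$
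So $L\le2\epsilon^{-6}$, and
$$\mathbb P_j(Q_j\ge m)\le2\epsilon^{-6}K^{-j}.\tag{13}$$

Let $\nu$ be the round in which the sum defining $Q_j$ reaches $m$, or $T_j$ if it never does. The digits and the labels observed up to $\nu$ determine whether $Q_j\ge m$. By Lemma 1, the likelihood ratio $\Lambda$ of $\mathbb P$ to $\mathbb P_j$ on these data satisfies
$$\ln\Lambda=s\sum_{t\le\nu}\chi_tg_t ,$$
where $\chi_t$ indicates that $O_t=1$ and that $j$ is the only flagged digit.

For $t\le\nu$ we have $\chi_t\le X_tF_{t,j}$, so at most $m$ terms are selected. Given the digits, each is selected before its label is seen. Under $\mathbb P$, a selected $g_t$ has conditional mean $a_s$ and variance at most $1/4$. Thus $\ln\Lambda$ is at most $sa_sm$ plus a centred martingale of variance at most $s^2m/4=O(J)$.

By Lemma 1, for large $n$,
$$sa_sm=(1+o(1))(1-\epsilon)^2(1+\epsilon)jJ\le(1-\epsilon)jJ .$$
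Chebyshev's inequality gives $\mathbb P(\Lambda>K^{(1-\epsilon/2)j})=O(1/J)$. With (13),
$$\mathbb P(Q_j\ge m)\le O(1/J)+2\epsilon^{-6}K^{-\epsilon j/2}\to0 .$$
In particular, $\mathbb EQ_j\le4d\epsilon^2n+o(n)$.

**Step 4: Exploring or waiting.** If $Z_{T_j}\ge jM$, then $Z_{T_j}-Z_{T_{j-1}}\ge M-1$. Since $\pi_t$ is increasing, this takes at least $(M-1)/\pi_{T_j}$ rounds with $X_t=1$. Otherwise $T_j=n$. In both cases,
$$\sum_{T_{j-1}<t\le T_j}X_t\ge2\epsilon\sqrt n\,(r_{T_j}-r_n)-\sqrt2/\epsilon .$$
By (6) and (10),
$$\sum_{t\le T_j}F_{t,j}\ge2\epsilon\sqrt n\,(r_0-r_{T_j})-\zeta n .$$
When these two bounds are added, $r_{T_j}$ cancels.

Now sum (12) over $t$. Bound the terms $Q_j$ by Step 3, and the pair terms by (10) and $\|\pi\|^2\le d\epsilon^2n$. For a constant $C_d$ depending only on $d$, this gives
$$\mathbb E\sum_t|O_t-S_t|\ge2\epsilon n\sqrt d\,(\sqrt{d+1}-1)-C_d\epsilon^2n-o(n).$$
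We have $\min\{a_s,b_s\}\sim s\sigma^2/2$ and $J\sim2\ln N/(d(d+1))$. So (11), divided by $\sqrt{2\sigma^2n\ln N}$, is at least
$$(1-\epsilon)\Big(1-\frac1{\sqrt{d+1}}-C_d\epsilon\Big)-o(1).$$
These estimates are uniform over algorithms. After averaging over the seed, some fixed label sequence attains the bound. Let $n\to\infty$, then $\epsilon\to0$, and finally $d\to\infty$. ∎
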